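# How many outliers can a Dirichlet process mixture regression tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with a flat prior on the coefficients and a conjugate Dirichlet process location-scale mixture of normals for the errors. An adversary replaces $m$ of the $n$ responses. Suppose that the hyper-parameters are fixed, the covariates have a bounded density with bounded support, and the errors are independent of them, with a bounded continuous density and finite variance. Then the posterior of the slopes is consistent under all replacements if and only if $m=o(n/\log n)$. For $n/\log n\le m\le(1/2-\delta)n$, its maximum bias has the exact order $(n^{m/(n-2m)}-1)^{1/2}$. For finite normal mixture errors, this order holds down to $m=n^{1/2+\delta}$. Thus a fixed fraction of outliers can cause a bias that grows as a power of $n$. Yet, for data in general position, the same posterior has the highest finite-sample breakdown point that equivariance allows. Under a gamma hyper-prior on the scale of the base measure, the number of outliers needed for breakdown is bounded in $n$, and we find it exactly.

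## 1. Introduction

The Dirichlet process mixture (DPM) is a common prior for the error density of a regression. One of its attractions is that outliers can receive mixture components of their own. The thesis [2] bases quantile regression on such a prior. It leaves the mixture unconstrained and restores the quantile constraint by shifting the posterior sample.

One of its findings is curious. In its Table 4.4, at the $0.9$ quantile, the mean square errors of the slopes *fall* by a factor of four or more when the contamination rises from 5% to 10%. This suggests that the mixture learns the slopes from the outliers. If so, outliers that agree on a wrong slope should be able to mislead it.

In this paper, we ask how many such outliers are needed and how far they can move the posterior. We use the normal kernel and base measure of model (5.2) in [2], with a common intercept and homoscedastic errors.

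### 1.1 Robustness in regression

The frequentist literature measures global robustness by the breakdown point [4] and the maximum bias [14]. [17] gives the highest breakdown point of a regression equivariant estimator, and [16] determined breakdown points of M-estimators for fixed designs. [12] treated maximum likelihood for location-scale mixtures. [3] studied optimal rates when only the responses are contaminated.

On the Bayesian side, [6, 7, 9, 10] found limits of the posterior in parametric heavy-tailed models when $n$ is fixed and the outliers move to infinity along given rays. [11] let the sample size and the magnitude of the outliers grow together in quantile regression. [15] defined a posterior breakdown point and studied it for posteriors built from a fixed loss. For nonparametric error priors, [1] proved consistency without contamination. We know of no earlier result on the maximum bias or breakdown point of the slopes in DPM regression.

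We determine both, with bounds that are uniform over all replaced values. With fixed hyper-parameters, the two measures give opposite verdicts: the breakdown point is optimal, but a vanishing fraction of outliers destroys consistency. A conventional hyper-prior makes matters much worse. With the shape parameters used in [2], seven outliers cause breakdown in a sample in general position, however large the sample is.

## 2. The model

Let $z_i=(1,x_i^T)^T\in\mathbb R^k$ with $k\ge2$. Write $\beta=(\beta_0,\beta_1)$, where $\beta_1\in\mathbb R^{k-1}$ is the vector of slopes. The model is

$$
\begin{aligned}
y_i\mid\beta,\mu_i,\sigma_i^2&\sim N(z_i^T\beta+\mu_i,\sigma_i^2),\qquad i=1,\dots,n,\\
(\mu_i,\sigma_i^2)\mid P&\sim P,\qquad P\sim DP(\alpha,G),\\
G&=N(\mu\mid0,\sigma^2)\cdot\text{Inv-Gamma}(\sigma^2\mid c,d),\qquad \pi(\beta)\propto1 .
\end{aligned}\tag{2.1}
$$

The positive numbers $\alpha,c,d$ are fixed until Section 4. The quantile adjustment changes only the intercept [2, Proposition 2.2.1], so our results on $\beta_1$ apply at every quantile level.

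Let $\mathcal Y_m$ be the set of vectors that differ from $y$ in at most $m$ coordinates. For a member of $\mathcal Y_m$, let $O$ be a set of $m$ indices containing the replaced ones, and let $N$ be its complement.

### 2.1 The marginal likelihood

Let $r=r(\beta)$ be the vector of residuals of the possibly contaminated responses. For an index set $A$ of size $l$, put

$$
Q(r_A)=\min_\mu\Big\{\mu^2+\sum_{i\in A}(r_i-\mu)^2\Big\},\qquad
\psi(r_A)=\frac{\Gamma(c+l/2)}{\Gamma(c)\pi^{l/2}\sqrt{l+1}}\,\frac{(2d)^c}{\{2d+Q(r_A)\}^{c+l/2}} .
$$

Thus $\psi$ is the marginal density of one cluster. The function $\sqrt Q$ is a norm, $Q$ increases with $A$, and

$$\tfrac12\max_{i\in A}r_i^2\le Q(r_A)\le\sum_{i\in A}r_i^2.\tag{2.2}$$

By the partition formula for the DPM [13], the residuals in a set $S$ have the exchangeable marginal density

$$
M(r_S)=\frac{W(r_S)}{\alpha(\alpha+1)\cdots(\alpha+|S|-1)},\qquad
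W(r_S)=\sum_{\mathcal P}\prod_{A\in\mathcal P}\alpha(|A|-1)!\,\psi(r_A),
$$

where $\mathcal P$ runs over the partitions of $S$. The posterior density of $\beta$ is proportional to $M(r(\beta))$.

In Sections 2 and 3, the covariates are bounded and $n$ is large. The letter $C$ denotes a constant that may change from line to line but does not depend on $n$, $m$, $\beta$ or the responses.

**Lemma 2.1** *Let $S\subset\{1,\dots,n\}$.*

*(1) If $i\notin S$, then $M(r_{S\cup\{i\}})\le C\sqrt n\,(1+|r_i|)^{-1}M(r_S)$.*

*(2) Let $A$ be disjoint from $S$, with $|A|=l\ge1$. If $t\ge n^{-1/2}$ and $Q(r_A)\le nt^2$, then*
$$M(r_{S\cup A})\ge M(r_S)\Big(\frac l{Cn}\Big)^{3l/2}t^{-l}(nt)^{-2c}.$$

*(3) Let $f$ be a fixed finite mixture of normal densities. If $|u|\le\log n$ and $|v_i|\le n$, then*
$$M\big((v_i+u)_{i\in S}\big)\ge e^{-C\log^2n}\prod_{i\in S}f(v_i).$$

The next inequality bounds the effect of arbitrary outliers on the posterior odds. Define

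$$R=R(\beta)=2+|\beta_1|+|\beta_0|/\sqrt n,\qquad J=2+\log n/\log R .$$

**Proposition 2.2** *Let $1\le m\le n/2$. Suppose that the responses in $N$ lie in $[-n,n]$, while those in $O$ are arbitrary. For any $\beta$ and any $|\beta'|\le1$, the residuals $r=r(\beta)$ and $r'=r(\beta')$ satisfy*

$$
\frac{M(r)}{M(r')}\le\frac{M(r_N)}{M(r'_N)}\;n^{m/2}R^{m+C}\exp\{C\log^2n+Cm\log(Jn/m)\}.
$$

Both proofs are in the Appendix. The factor $n^{m/2}$ arises because $m$ coinciding residuals can form a cluster whose standard deviation is of order $m^{-1/2}$.

## 3. Maximum bias

We use the following conditions on the uncontaminated data.

- **(A1)** The $x_i$ are i.i.d., with a bounded density of bounded support.
- **(A2)** $y_i=z_i^T\beta^\circ+\epsilon_i$, where the $\epsilon_i$ are i.i.d. and independent of the covariates, with finite variance and a bounded continuous density $f_0$.
- **(A3)** $f_0$ is a finite mixture of normal densities.

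The *maximum bias* $B_n(m)$ is the supremum, over $y'\in\mathcal Y_m$, of the posterior median of $|\beta_1-\beta_1^\circ|$ given $y'$.

Let $g_b$ be the density of $e_i(b)=\epsilon_i-x_i^Tb$, and put

$$h(b)=-\int g_b\log g_b,\qquad I(b)=h(b)-h(0).$$

So $I(b)$ is the entropy added to the residuals by a slope error $b$. Residual entropy is a known estimation criterion [20]. Here it determines which slopes the outliers can impose.

**Theorem 3.1** *Let $\alpha,c,d$ be fixed, assume (A1) and (A2), and let $m\log n/n\to\kappa\in[0,\infty)$. The following limits hold in probability.*

*(1) For every open set $V$ containing $\{b:I(b)\le\kappa/2\}$,*
$$\sup_{y'\in\mathcal Y_m}\Pi(\beta_1-\beta_1^\circ\notin V\mid y')\to0 .$$

*(2) Let $I(b^*)<\kappa/2$, and replace the first $m$ responses by $z_i^T\beta^\circ+x_i^Tb^*$. Then the posterior of $\beta_1$ converges weakly to the point mass at $\beta_1^\circ+b^*$.*

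*Consequently, for any sequence $m$, we have $B_n(m)\to0$ in probability if and only if $m=o(n/\log n)$.*

**Theorem 3.2** *Let $\alpha,c,d$ be fixed, assume (A1) and (A2), and let $\delta>0$. If $n/\log n\le m\le(1/2-\delta)n$, then*

$$B_n(m)\asymp\big(n^{m/(n-2m)}-1\big)^{1/2},$$

*in the sense that the ratio of the two sides and its reciprocal are bounded in probability. Under (A3), the same holds for $n^{1/2+\delta}\le m\le(1/2-\delta)n$.*

A contamination fraction $\varepsilon\in(0,1/2)$ therefore gives a maximum bias of order $n^{\varepsilon/(2-4\varepsilon)}$. This is $n^{1/16}$ at 10% and $n^{1/4}$ at 25%. Under (A3), for $n^{1/2+\delta}\le m\le n/\log n$, the order is $(m\log n/n)^{1/2}$. In that range ordinary median regression has the much smaller error $O_P(m/n)$.

### 3.1 The uncontaminated observations

We prove the two theorems together. By equivariance take $\beta^\circ=0$, and by monotonicity take $m\ge1$. For Theorem 3.1 set $\delta=1/4$. Passing to subsequences, we may assume that $m\log n/n\to\kappa\in[0,\infty]$.

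Put $\rho=n^{m/(2n-4m)}$. The rate in Theorem 3.2 is $(\rho^2-1)^{1/2}$. It has order $(m\log n/n)^{1/2}$, $1$ or $\rho$ according as $\kappa=0$, $0<\kappa<\infty$ or $\kappa=\infty$.

We work on the event that $\max|\epsilon_i|\le\sqrt n$ and $\sum\epsilon_i^2\le Cn$, whose probability tends to one. By (A1), $x_i^Tb$ has a density bounded by $C/|b|$. Hence $g_b\le C/(1+|b|)$.

Let $D(u,b)$ be the closed ball of radius $1/n$ about $(u,b)\in\mathbb R^k$, and define

$$L_N(b)=\prod_{i\in N}g_b(e_i(b)),\qquad \underline M_N(u,b)=\min_{\beta\in D(u,b)}M(r_N(\beta)).$$

**Lemma 3.3** *Assume (A1), (A2) and $m=o(n)$.*

*(1) $I$ is continuous, $I(b)>0$ for $b\ne0$, and $I(b)\to\infty$ as $|b|\to\infty$.*

*(2) For a compact set $E$ and a fixed $b^*$, uniformly in $N$,*
$$\sup_{b\in E}\log L_N(b)\le-n\inf_Eh+o_P(n),\qquad \log\underline M_N(0,b^*)\ge-nh(b^*)-o_P(n).$$

*(3) Assume also (A3) and $m\ge\log^2n$. There is $\eta_0>0$ such that, with probability tending to one, for all $N$, $|b|\le\eta_0$ and $|u|\le\log n$,*
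$$
\begin{aligned}
\log L_N(b)&\le\log L_N(0)-n|b|^2/C+Cm\sqrt{\log n},\\
\log\underline M_N(u,b)&\ge\log L_N(0)-Cn|b|^2-Cm\sqrt{\log n}.
\end{aligned}
$$

The proof is in the Appendix.

To bound $M(r_N)$ from above, we use Barron's no-hypercompression argument (see [8]). Since $M$ is a probability density, $\mathbb E\{M(r_N(\beta))/L_N(\beta_1)\}\le1$ for fixed $\beta$ and $N$. Let $\omega$ be the probability density proportional to $(1+|\beta|)^{-k-1}$. Markov's inequality and a union bound give, with probability at least $1-1/n$,

$$\int\frac{M(r_N(\beta))}{L_N(\beta_1)}\,\omega(\beta)\,d\beta\le n\binom nm\quad\text{for all }N.\tag{3.1}$$

### 3.2 Proof of the upper bounds

Restrict the normalizing integral to $D(0,0)$ and apply Proposition 2.2. For every $y'\in\mathcal Y_m$ and measurable $E\subset\mathbb R^k$,

$$
\Pi(E\mid y')\le\frac{n^{m/2}e^{C\log^2n}}{\underline M_N(0,0)}\int_EM(r_N(\beta))\,R^{m+C}e^{Cm\log(Jn/m)}\,d\beta.\tag{3.2}
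$$

*Large coefficients.* Take $E=\{R>K\rho\}$ with $K\ge1$. On this set $J\le2+2n/m$, so $m\log(Jn/m)\le Cn$. Lemma 2.1(2), with $S=\emptyset$, $A=N$ and $t=C$, gives $\underline M_N(0,0)\ge C^{-n}$. For a large constant $C_1$, split $E$ in two.

- If $|\beta_0|\le C_1\sqrt n(1+|\beta_1|)$, then $L_N(\beta_1)\le(C/R)^{n-m}$, and we apply (3.1).
- Otherwise $|r_i|\ge|\beta_0|/2\ge\sqrt nR/C$ for $i\in N$. Iterating Lemma 2.1(1) gives $M(r_N)\le(C/R)^{n-m}$ directly.

Since $1/\omega\le C(\sqrt nR)^{k+1}$, the two parts together give

$$
\sup_{y'\in\mathcal Y_m}\Pi(R>K\rho\mid y')\le C^nn^{m/2}(K\rho)^{-(n-2m)+C}=C^nK^{-(n-2m)}(K\rho)^C .
$$

Here $n-2m\ge2\delta n$ and $\rho\le n^C$, so the bound tends to zero for large $K$. This proves the upper bound of Theorem 3.2 when $\kappa>0$. In the rest of the proof we may restrict $\beta$ to $\mathcal R=\{R\le K\rho\}$, on which $1/\omega\le n^C$.

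*Bounded slopes.* Let $\kappa<\infty$. Then $R$ is bounded on $\mathcal R$, and $J\le C\log n$. For a set $E$ of slopes, (3.1) and (3.2) give

$$
\Pi(\beta\in\mathcal R,\ \beta_1\in E\mid y')\le n^{m/2}e^{C\log^2n+Cm\log(n\log n/m)}\;\frac{\sup_{b\in E,\,|b|\le C}L_N(b)}{\underline M_N(0,0)}.\tag{3.3}
$$

The exponent of $e$ is $o(n)$. With $E=V^c$, Lemma 3.3(2) bounds the right side by

$$\exp\Big\{n\Big(\frac\kappa2-\inf_{b\notin V,\,|b|\le C}I(b)\Big)+o_P(n)\Big\}.$$

The infimum exceeds $\kappa/2$ by compactness. This proves Theorem 3.1(1).

Now let $\kappa=0$ in Theorem 3.2, so that (A3) holds. Theorem 3.1(1) disposes of $|\beta_1|>\eta_0$. Take $E=\{K'(m\log n/n)^{1/2}<|b|\le\eta_0\}$. By Lemma 3.3(3), the right side of (3.3) is at most $\exp\{(C-K'^2/C)\,m\log n\}$, which tends to zero for large $K'$.

### 3.3 Proof of the lower bounds

Let $O=\{1,\dots,m\}$ and $y_i'=u+x_i^Tb^*$ for $i\in O$. Here $u$ and $b^*$ are nonrandom but may depend on $n$. On $D(u,b^*)$ we have $Q(r_O)\le1$. Lemma 2.1(2), with $t=n^{-1/2}$, gives

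$$\int M(r(\beta))\,d\beta\ge n^{-C}\Big(\frac m{Cn}\Big)^{3m/2}n^{m/2}\,\underline M_N(u,b^*).$$

Let $E\subset\mathcal R$ be a nonrandom set on which $|\beta_1-b^*|\ge\tau$. For $\beta\in E$, the residuals in $O$ are i.i.d. with density at most $C/\tau$, and they are independent of $r_N$. Thus the true joint density $p_\beta$ of the residuals satisfies $p_\beta(r(\beta))\le(C/\tau)^mL_N(\beta_1)$. Apply Markov's inequality to $\int_E(M/p_\beta)(r(\beta))\,\omega(\beta)\,d\beta$. With probability at least $1-1/n$,

$$
\Pi(E\mid y')\le n^C\Big(\frac{Cn}m\Big)^{3m/2}(\tau\sqrt n)^{-m}\;\frac{\sup_{\beta\in E}L_N(\beta_1)}{\underline M_N(u,b^*)}.\tag{3.4}
$$

*Case $0<\kappa<\infty$.* Take $u=0$, fix $b^*$ and $\tau>0$, and let $E=\mathcal R\cap\{|\beta_1-b^*|\ge\tau\}$. By Lemma 3.3, the bound (3.4) is at most $\exp\{n(I(b^*)-\kappa/2)+o_P(n)\}$. This proves Theorem 3.1(2).

By continuity, some $b^*\ne0$ has $I(b^*)<\kappa/2$. This gives the lower bound of Theorem 3.2 in this case. Since $B_n(m)$ increases with $m$, it also gives the last assertion of Theorem 3.1.

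*Case $\kappa=\infty$.* Take $u=0$, $|b^*|=\eta\rho$ and $\tau=|b^*|/2$, with $\eta\in(0,1)$. Let $E=\mathcal R\cap\{|\beta_1|\le\tau\}$. We have $|b^*|\to\infty$ and $L_N\le C^n$. Lemma 2.1(2), with $A=N$ and $t=C|b^*|$, gives $\underline M_N(0,b^*)\ge C^{-n}|b^*|^{-(n-m)}$. Therefore

$$\Pi(E\mid y')\le C^nn^{-m/2}|b^*|^{n-2m}=C^n\eta^{n-2m},$$

which tends to zero for small $\eta$.

*Case $\kappa=0$, with (A3) and $m\ge n^{1/2+\delta}$.* Take $u=\log n$, $|b^*|^2=\eta m\log n/n$, $\tau=|b^*|/2$ and $E=\mathcal R\cap\{|\beta_1|\le\tau\}$. With probability tending to one, $\min_Or_i>\max_Nr_i$ for every $\beta\in E$.

By exchangeability, $M$ assigns mass $\binom nm^{-1}\le(m/n)^m$ to this ordering. Inserting its indicator in the Markov argument therefore improves (3.4) by the factor $(m/n)^m$. Lemma 3.3(3) now gives

$$\Pi(E\mid y')\le n^C\Big(\frac C{\tau\sqrt m}\Big)^m\exp\{C\eta m\log n+Cm\sqrt{\log n}\}.$$

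Eventually $\tau\sqrt m\ge n^\delta$, so the bound is at most $\exp\{(C\eta-\delta+o(1))\,m\log n\}$. It tends to zero for small $\eta$. Both theorems are proved. ∎

## 4. Breakdown in finite samples

We now fix the sample and allow independent proper priors on $\alpha$ and $d$. The data are in *general position* if any $k$ of the $z_i$ are linearly independent and no $\beta$ fits more than $k$ responses exactly.

The *breakdown number* $m^*$ is the least $m$ for which the posterior median of $|\beta_1|$ is unbounded over those $y'\in\mathcal Y_m$ that give a proper posterior.

**Theorem 4.1** *Let $n>k\ge2$ and let the data be in general position. Let $\alpha$ be fixed or have any proper prior.*

*(1) If $d$ is fixed, or its prior has finite moments of all positive and negative orders, then*
$$m^*=\lfloor(n-k)/2\rfloor+1.$$

*(2) If $d$ has a fixed gamma prior with shape $a$, and $m_0=\lceil2a+2c\rceil$, then*
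$$m^*=\min\{\lfloor(n-k)/2\rfloor,\ m_0\}+1.$$

*(3) Under the prior in (2), if $n>k+m_0$, every point mass on $\mathbb R^k$ is a weak limit of proper posteriors of $\beta$ with $y'\in\mathcal Y_{k+m_0}$.*

The proof is in the Appendix. The value in (1) is the equivariance bound of [17]. The same tolerated number of outliers, with a negative moment condition on the scale, appears in the sufficient conditions of [9] for a parametric model.

The values $a=1$ and $c=2$ of [2] give $m^*=7$ for every $n\ge k+12$. By part (1), a log-normal prior on $d$ removes this defect.

The proof rests on one estimate. Write $s=\sqrt d$ and $w_i=s+|r_i|$, and let $M_s$ be the marginal density given $s$. By (2.2), with constants that now depend on $n$,

$$M_s(r)\asymp\max_{\mathcal P}\prod_{A\in\mathcal P}s^{2c}\Big(\max_{i\in A}w_i\Big)^{-2c-|A|}.\tag{4.1}$$

As $s\to0$, each exactly fitted point gains a factor $1/s$. All remaining points can share one cluster and together lose only $s^{2c}$, however many they are.

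**Remark 4.2** [5] showed that exact fits can make a posterior undefined even under a proper prior. The longitudinal model (5.2) of [2] needs very few of them. Let its $\beta$ have dimension $\ell$, and suppose that $j$ subjects each report an unchanged response at two visits. Keep $\beta$ within $s$ of zero and these $j$ individual effects within $s$ of the tied values. Keep the other effects and the heteroscedasticity parameter in compact sets with positive scale factors. This region has prior mass of order $s^{j+\ell}$, and (4.1) makes the likelihood on it at least of order $s^{2c-2j}$. Integration against $s^{2a-1}ds$ diverges when $j\ge\ell+2a+2c$. With $a=1$ and $c=2$, the posterior is therefore undefined as soon as there are $\ell+6$ such subjects.

## 5. Discussion and future works

In model (2.1) with fixed hyper-parameters, a moderate fraction of outliers cannot drag the slopes to infinity in a given sample. In large samples, however, outliers that agree closely with one another can outweigh the rest. An analysis that only sends outliers to infinity at fixed $n$ misses this. Three questions remain open.

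1. We have not determined the maximum bias for $m\le n^{1/2+o(1)}$. Under (A3), Section 3.2 gives the upper bound $(m\log n/n)^{1/2}$ once $m\ge\log^2n$, but we do not claim that it is sharp there.
2. The theorems do not cover the logistic kernel or the heteroscedastic models of [2]. Section 3 also keeps $\alpha$ fixed.
3. The factor $\sqrt n$ per outlier comes from the left tail of the inverse gamma distribution. It would be useful to know how much a thinner tail reduces the bias, and at what cost for density estimation.

## 6. Appendix

### A.1. Proof of Lemma 2.1

**Proof** (1) We use $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$, the monotonicity of $Q$, and (2.2). For any $A$ not containing $i$, including the empty set,

$$\psi(r_{A\cup\{i\}})\le\frac{C\sqrt n}{1+\max_{j\in A\cup\{i\}}|r_j|}\,\psi(r_A).\tag{A.1}$$

Extending a partition of $S$ to $i$ in all possible ways multiplies its weight by

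$$\alpha\psi(r_i)+\sum_A|A|\,\psi(r_{A\cup\{i\}})/\psi(r_A).$$

Apply (A.1) and divide by $\alpha+|S|$.

(2) Keeping only the partitions in which $A$ is a block gives

$$M(r_{S\cup A})\ge M(r_S)(n+\alpha)^{-l}\alpha(l-1)!\,\psi(r_A).$$

Now use $(l-1)!\ge(l/C)^l$, $\Gamma(c+l/2)\ge(l/C)^{l/2}$ and $2d+Q(r_A)\le Cnt^2$.

(3) Write $f=\sum_j\pi_jN(\mu_j,\sigma_j^2)$ with all $\pi_j>0$, and put $\xi_j=\pi_j/\sum_{l\ge j}\pi_l$. Use the stick-breaking representation of $P$ [18], in which the atoms are i.i.d. from $G$ and the stick proportions are i.i.d. Beta$(1,\alpha)$. For each component $j$ of $f$, require the $j$-th atom to lie within $n^{-3}$ of $(\mu_j+u,\sigma_j^2)$, and the $j$-th proportion to lie in $[(1-1/n)\xi_j,\xi_j]$.

This event has probability at least $e^{-C\log^2n}$. On it the $j$-th weight is at least $(1-1/n)\pi_j$. Hence the mixture density at $v+u$ is at least $e^{-C/n}f(v)$ for $|v|\le n$. Multiply over $S$. ∎

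### A.2. Proof of Proposition 2.2

**Proof** Let $H=(nR)^{2c+6}$. Call a block *remote* if it contains an index with $|r_i|>H$. We use this same definition when computing weights at $r'$. Note that $|r_i|\le CnR$ for $i\in N$, and that $|r-r'|\le CnR$.

*Removing clean points from remote blocks.* Suppose that $i\in N$ lies in a remote block $A$. By (A.1), making $i$ a singleton multiplies the weight of the partition by

$$\frac{\alpha\psi(r_i)\psi(r_{A\setminus\{i\}})}{(|A|-1)\psi(r_A)}\ge\frac{(nR)^{-2c-1}H}{Cn^{3/2}}\ge2n^2 .$$

For fixed $i$ this map is at most $n$-to-one. Summing over $i$, we find that the partitions with a point of $N$ in a remote block carry at most half of $W(r)$.

Let $W^*(r_U)$ be the total weight of the partitions of $U$ into remote blocks. Then

$$W(r)\le2\sum_UW^*(r_U)W(r_{U^c}),\qquad W(r')\ge\sum_UW^*(r'_U)W(r'_{U^c}),$$

where $U$ runs over the subsets of $O$ that contain all indices with $|r_i|>H$.

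*Cancelling the remote blocks.* A remote block has $\sqrt{Q(r_A)}\ge H/\sqrt2$. The triangle inequality gives $\sqrt{Q(r'_A)}\le(1+1/n)\sqrt{Q(r_A)}$, so $\psi(r_A)\le(1+1/n)^{2c+|A|}\psi(r'_A)$. Thus $W^*(r_U)\le e^{2c+1}W^*(r'_U)$, and

$$\frac{M(r)}{M(r')}\le C\max_V\frac{M(r_{N\cup V})}{M(r'_{N\cup V})},$$

where $V$ runs over the subsets of $O$ on which $|r_i|\le H$.

*The remaining outliers.* By Lemma 2.1(1),

$$M(r_{N\cup V})\le M(r_N)\prod_{i\in V}\frac{C\sqrt n}{1+|r_i|}.\tag{A.2}$$

Divide $V$ into the groups $A_j=\{i\in V:R^{j-1}\le1+|r_i|<R^j\}$, $j\ge1$, with sizes $l_j$. At most $CJ$ groups are nonempty. Choosing $\mu=\beta_0-\beta_0'$ in the definition of $Q$ gives

$$Q(r'_{A_j})\le nR^2+n(R^j+CR)^2\le nt_j^2,\qquad t_j=CR^j .$$

For $i\in A_j$ we have $t_j\le CR(1+|r_i|)$ and $nt_j\le(nR)^C$. Applying Lemma 2.1(2) to the nonempty groups in turn gives

$$M(r'_{N\cup V})\ge M(r'_N)\,(nR)^{-CJ}\prod_j\Big(\frac{l_j}{Cn}\Big)^{3l_j/2}\prod_{i\in V}\frac1{CR(1+|r_i|)}.\tag{A.3}$$

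Jensen's inequality and $\sum l_j\le m$ give $\sum_jl_j\log(Cn/l_j)\le Cm\log(Jn/m)$. Also $J\log(nR)\le C\log^2n+2\log R$. Dividing (A.2) by (A.3) completes the proof. ∎

### A.3. Proof of Lemma 3.3

**Proof** (1) The entropy $h(b)$ is finite because $g_b$ is bounded and has finite variance. The function $\log g_b(e_1(b))$ is bounded above and continuous in $b$, with values in $[-\infty,\infty)$. By Fatou's lemma, $h$ is lower semicontinuous.

We claim that

$$h(b)=\inf_f\mathbb E\{-\log f(e_1(b))\},\tag{A.4}$$

where $f$ runs over finite normal mixtures. Each expectation is at least $h(b)$ by Jensen's inequality. Conversely, choose finite normal mixtures $f_j\to g_b$ in $L^1$ and almost everywhere, and let $\phi$ be the standard normal density. The functions $-\log\{(1-\eta)f_j+\eta\phi\}$ are bounded above by $-\log(\eta\phi)$, which is $g_b$-integrable. By Fatou's lemma, their expectations have upper limit at most $h(b)-\log(1-\eta)$. This proves (A.4).

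Each expectation in (A.4) is continuous in $b$, so $h$ is also upper semicontinuous. Next, $I(b)$ is the mutual information between $x_1$ and $e_1(b)$. These are dependent for $b\ne0$, so $I(b)>0$. Finally, $h(b)\ge\log\{(1+|b|)/C\}$.

(2) The first bound is Wald's argument [19]. Given $\eta>0$, cover $E$ by finitely many balls such that, on each ball and for a large $K$, the bounded variable $\sup_b\max\{\log g_b(e_i(b)),-K\}$ has mean at most $-\inf_Eh+\eta$. Apply the law of large numbers. Deleting any $m$ terms changes each sum by $O(m)$.

For the second bound, apply Lemma 2.1(3) with an $f$ that nearly attains (A.4) at $b^*$. Since $|(\log f)'(v)|\le C(1+|v|)$, moving within $D(0,b^*)$ changes $\sum_N\log f(r_i)$ by $O_P(1)$. Since $\log f\le C$,

$$\sum_{i\in N}\log f(e_i(b^*))\ge\sum_{i=1}^n\log f(e_i(b^*))-Cm .$$

The law of large numbers gives the claim.

(3) Under (A3), $|f_0^{(j)}(v)|\le C(1+|v|)^jf_0(v)$ for $j\le3$. Also $\max|\epsilon_i|\le C\sqrt{\log n}$ with probability tending to one. Writing $F_x$ for the covariate distribution,

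$$g_b(e_i(b))=\int f_0\big(\epsilon_i+(x-x_i)^Tb\big)\,dF_x(x).$$

So, for $|b|\le1$ and $1\le j\le3$, the derivatives of order $j$ in $b$ of $\log g_b(e_i(b))$ and of $\log f_0(e_i(b))$ are bounded by $C(1+|\epsilon_i|)^j$. At $b=0$ both gradients have mean zero. The Hessian of the first function has mean $-\mathbb E\{(f_0'/f_0)(\epsilon_1)\}^2\operatorname{Cov}(x_1)$, which is negative definite. For small $\eta_0$, Taylor's theorem gives, uniformly in $|b|\le\eta_0$,

$$\sum_{i=1}^n\log\frac{g_b(e_i(b))}{f_0(\epsilon_i)}\le-\frac{n|b|^2}C+O_P(1),\qquad
\sum_{i=1}^n\log\frac{f_0(e_i(b))}{f_0(\epsilon_i)}\ge-Cn|b|^2-O_P(1).$$

Deleting $m$ terms changes either sum by at most $Cm\sqrt{\log n}$. This gives the first inequality. The second follows as in (2) from Lemma 2.1(3), with $f=f_0$ and shift $-u$. ∎

### A.4. Proof of Theorem 4.1

**Proof** Constants may now depend on $n$, the priors and the original data. For $s\ge1$, (4.1) gives $M_s\le Cs^{2cn}M_1$. All positive prior moments of $s$ are finite, so in upper bounds it suffices to treat $s\le1$.

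In this proof $R\ge1$ is a radius and $S_R=\{R\le|\beta|\le2R\}$. General position of the design has two consequences. First, there is $\theta>0$ such that, for each $\beta\ne0$, at most $k-1$ indices have $|z_i^T\beta|\le2\theta|\beta|$. Second, any $k$ residuals can serve as coordinates. Hence, for any responses and any set $A$ of $k$ indices,

$$\int_{|\beta|\le2R}\prod_{i\in A}\min(w_i,R)^{-1}\,d\beta\le C\log^k(2R/s).\tag{A.5}$$

*Step 1: integrability.* Let $y^*$ be a response vector that no $\beta$ fits entirely. Under the gamma prior, call $\beta$ *singular* if it fits at least $k+m_0$ coordinates of $y^*$ exactly. Under the priors in (1), no point is called singular. We show two facts about the unnormalized posterior.

- Every neighborhood of a singular point has infinite mass at $y^*$.
- A closed set without singular points has bounded mass for all responses near $y^*$.

Suppose that a point fits exactly $j$ coordinates. Within distance $s$ of it, the partition into fitted and unfitted indices gives $M_s\ge s^{2c-j}/C$. The integral $\int_0s^{k+2c-j}s^{2a-1}ds$ diverges when $j\ge k+m_0$. This is the first fact.

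For the second, (4.1) gives $M_s\le C(s/\max_iw_i)^{2c}\prod_iw_i^{-1}$. For large $R$, all but $k-1$ of the $w_i$ exceed $\theta R$ on $S_R$. By (A.5), the integral over $S_R$ is at most $Cs^{2c}R^{-1}\log^k(2R/s)$. This is summable over dyadic $R$, uniformly in $s\le1$.

Near a point that fits $j$ coordinates of $y^*$, the integral is at most $Cs^{2c-(j-k)_+}\log^k(2/s)$, uniformly for responses near $y^*$. This is integrable against the prior when the point is not singular. Compactness completes the argument. In particular, data in general position give a proper posterior.

*Step 2: no breakdown below the stated numbers.* Let $1\le m\le(n-k)/2$ and $y'\in\mathcal Y_m$. Put

$$\Lambda=\max_{\mathcal P}\prod_{A\in\mathcal P}\Big(1+\max_{i\in A}|y_i'|\Big)^{-2c-|A|}.$$

Restricting to $|\beta|\le1$ and to a compact range of $s$ shows that the normalizing constant is at least $\Lambda/C$.

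Fix a large $R$, a point $\beta\in S_R$ and a partition. Call a block *high* if $\max_Aw_i\ge\theta R$. For such a block, $\max_Aw_i\ge H_A/C$, where $H_A=R+\max_A|y_i'|$. The high blocks contain in total $n'\ge n-m-k+1>m$ indices. Every other index has $|y_i'|\le CR$.

Form a new partition as follows. Make $N$ one block, and move the outliers from the blocks that are not high into the places that $N$ has vacated in the high blocks. There is enough room because $n'>m$. Each high block $A$ becomes a possibly empty set $A'\subset O$, with $|A'|\le|A|$ and $\sum|A'|=m$. All its responses are at most $CH_A$ in absolute value. Therefore

$$C\Lambda\ge\prod_{A\text{ high}}H_A^{-2c-|A'|}\ge R^{n'-m}\prod_{A\text{ high}}H_A^{-2c-|A|}.$$

Each block that is not high contributes at most $\prod_Aw_i^{-1}$ to (4.1). At least one block is high, so

$$M_s(r(\beta))\le C\Lambda\,s^{2c}R^m\prod_{i=1}^n\min(w_i,R)^{-1}.$$

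All indices with $w_i<\theta R$ lie in some set of $m+k-1$ indices. Integrate $k$ of the factors in this set by (A.5), and bound the other $m-1$ by $1/s$. Summing over the possible sets gives

$$\int_{S_R}M_s\,d\beta\le C\Lambda\,R^{2m-n+k-1}s^{2c-m+1}\log^k(2R/s).$$

The right side is integrable under the priors in (1), and under the gamma prior when $m\le m_0$. In these cases $\Pi(S_R\mid y')\le CR^{-1}\log^kR$, uniformly in $y'$. The posteriors are therefore tight, and their medians are bounded.

*Step 3: breakdown at $m=\lfloor(n-k)/2\rfloor+1$.* This is the equivariance argument of [17]. Choose $v\ne0$ orthogonal to $z_1,\dots,z_{k-1}$. Its slope part is nonzero, and $z_i^Tv\ne0$ for $i\ge k$. Split $\{k,\dots,n\}$ into two sets of size at most $m$. Form one sample by adding $tz_i^Tv$ to the responses in the first set, and another by subtracting it in the second.

Both samples are in general position for all but finitely many $t$. Their posteriors are translates by $tv$ and have positive densities. For any $K$ and large $t$, they cannot both give probability at least $1/2$ to $\{|\beta_1|\le K\}$.

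*Step 4: breakdown at $m=m_0+1$ under the gamma prior.* By Step 3 we may assume that $m\le(n-k)/2$. Let $\bar\beta$ fit the first $k-1$ responses, and put $\beta^*=\bar\beta+tv$. Obtain $y^*$ by replacing the last $m$ responses with $z_i^T\beta^*$. Then $\beta^*$ is singular.

Given $K$, the set $E=\{|\beta_1|\le K\}$ has no singular point when $t$ is large. Indeed, a point of $E$ that fits an original response lies in a fixed bounded set. It then fits no outlier, so it fits at most $k$ responses. Any other point of $E$ differs from $\beta^*$ and fits at most $k-1$ outliers.

Now approach $y^*$ by samples in general position, moving only the outliers. Their posteriors are proper. By Step 1 the unnormalized mass of $E$ stays bounded, and by Fatou's lemma the total mass tends to infinity. Hence $\Pi(E\mid y')\to0$. Parts (1) and (2) follow.

*Step 5: part (3).* Replace the last $k+m_0$ responses with $z_i^T\beta^*$. If a set of $k+1$ observations contains both original and replaced responses, its lying on one hyperplane is a nontrivial affine condition on $\beta^*$. So, for almost every $\beta^*$, the only singular point is $\beta^*$, and it fits no original response.

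Apply the perturbation of Step 4, with $E$ the complement of an open ball about $\beta^*$. The posteriors converge to the point mass at $\beta^*$. Such points $\beta^*$ are dense, and a diagonal argument completes the proof. ∎

## References

[1] M. Amewou-Atisso, S. Ghosal, J. K. Ghosh, and R. V. Ramamoorthi. Posterior consistency for semi-parametric regression problems. *Bernoulli*, 9:291–312, 2003.

[2] C. Chang. *Nonparametric Bayesian quantile regression via Dirichlet process mixture models*. PhD thesis, Washington University in St. Louis, 2015.

[3] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

[4] D. L. Donoho and P. J. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth, 1983.

[5] C. Fernández and M. F. J. Steel. On the dangers of modelling through continuous distributions: a Bayesian perspective. In *Bayesian Statistics 6*. Oxford University Press, 1998.

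[6] P. Gagnon, A. Desgagné, and M. Bédard. A new Bayesian approach to robustness against outliers in linear regression. *Bayesian Anal.*, 15:389–414, 2020.

[7] P. Gagnon and Y. Hayashi. Theoretical properties of Bayesian Student-t linear regression. *Statist. Probab. Lett.*, 193, 2023.

[8] P. D. Grünwald. *The minimum description length principle*. MIT Press, 2007.

[9] Y. Hamura, K. Irie, and S. Sugasawa. Log-regularly varying scale mixture of normals for robust regression. *Comput. Statist. Data Anal.*, 173:107517, 2022.

[10] Y. Hamura, K. Irie, and S. Sugasawa. Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281, 2023.

[11] D. Han, G. Kobayashi, and S. Sugasawa. Robust Bayesian quantile regression: targeted and calibrated posterior inference. arXiv:2608.25186, 2026.

[12] C. Hennig. Breakdown points for maximum likelihood estimators of location-scale mixtures. *Ann. Statist.*, 32:1313–1340, 2004.

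[13] A. Y. Lo. On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.*, 12:351–357, 1984.

[14] R. D. Martin, V. J. Yohai, and R. H. Zamar. Min-max bias robust regression. *Ann. Statist.*, 17:1608–1630, 1989.

[15] J. Marusic, M. Avella Medina, and C. Rush. A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358, 2025.

[16] I. Mizera and C. H. Müller. Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.*, 27:1164–1177, 1999.

[17] P. J. Rousseeuw and A. M. Leroy. *Robust regression and outlier detection*. Wiley, 1987.

[18] J. Sethuraman. A constructive definition of Dirichlet priors. *Statist. Sinica*, 4:639–650, 1994.

[19] A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, 20:595–601, 1949.

[20] E. Wolsztynski, E. Thierry, and L. Pronzato. Minimum-entropy estimation in semi-parametric models. *Signal Process.*, 85:937–949, 2005.
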